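# From Certificates to Schedules: The Complexity of Reproducing Unavoidable Bugs in Wait-Free Load/Store Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrency bug can be reported by giving a schedule that triggers it, or by proving, in an incorrectness logic such as Mizzle, that some schedule does. We determine how far apart these two kinds of evidence are when the proof rests only on the specification and the available primitives. We consider a finite specification for a fixed number of threads, each making one call, and a deterministic library whose calls perform at most $t$ sequentially consistent loads and stores. If no library of this kind meets the specification, then each has a Mizzle certificate, for the same reason. We ask what it costs to find a failing schedule.

We prove a trichotomy for all such unsolvable specifications, whether given as input/output relations or by linearizability. The worst-case number of controlled test runs is $O(1)$, $\Theta(t)$, or $2^{\Theta(t)}$, according to whether failure first becomes unavoidable with one, two, or at least three calls in progress at once. Given the code, a failing schedule can be computed in polynomial time in the first two cases, and finding one is PPAD-hard in the third. For three-thread set agreement, the problem is PPAD-complete. Finally, every total NP search problem reduces to reproducing bugs against some fixed unsolvable three-thread specification.

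## 1 Introduction

A developer who receives a bug report wants to know that the bug is real, and then wants to see it happen. A replayable schedule serves both purposes. Moine, Westrick, and Tassarotti [MWT26] propose a different kind of evidence for reports written by language models: a proof in their concurrent incorrectness logic, Mizzle. Mizzle is sound and complete, so a certificate exists exactly when a failing execution does. Its authors discuss what a logic adds to a replay, and point to local reasoning, library specifications, and proofs that quantify over inputs. But once a bug has been certified, can it also be reproduced?

For arbitrary programs there is an easy negative answer, since a program can guess a hash collision and then fail. That example has nothing to do with concurrency, and its certificate depends on what the code computes. We study certificates that do not inspect the computation at all. Suppose an agent notices that the operations of a queue perform only a bounded number of loads and stores. By Herlihy's theorem [Her91] the queue is not linearizable, and by completeness this fact has a Mizzle proof. The report is correct, yet the agent may have no idea which interleaving goes wrong. Every wait-free impossibility theorem yields reports of this kind.

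To our knowledge, the cost of finding the missing schedule was previously known only for consensus, where Aspnes, Dolev, and Hendin [ADH25] show that it is polynomial. For set agreement, Alistarh et al. [AAEGZ19] show that a prover who extends an execution step by step cannot establish impossibility. Their result concerns a particular game, and does not bound an algorithm that reads the code.

We treat all unsolvable finite specifications, for any fixed number of threads, with one call per thread and deterministic code making $t$ loads and stores per call. Our contributions are as follows:

- **A trichotomy** (Theorem 4.1). Reproducing the bug takes $O(1)$, $\Theta(t)$, or $2^{\Theta(t)}$ tests in the worst case. Given the code, it is either in polynomial time or PPAD-hard. The case is determined by how many calls must be in progress at once before failure is unavoidable.
- **The least complexity in the hard case** (Theorem 5.1). For three-thread set agreement, reproducing the bug is PPAD-complete.
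- **Universality** (Theorem 5.2). Every problem in TFNP, the class of total NP search problems, reduces to reproducing bugs against some fixed unsolvable three-thread specification.
- **Non-linearizability.** The trichotomy also holds for this notion of incorrectness (Proposition 3.2), and so does universality, with six threads (Corollary 5.6).

These results have limits. They do not cover compare-and-set, weak memory, or an unbounded number of calls. The constants depend on the specification and can be very large. The lower bounds use libraries built to hide their bugs. The proofs are on paper and have not been mechanized.

## 2 Key Ideas

We begin with two nearly identical specifications (§2.1). We then explain why one always gives its bugs away (§2.2) while the other can hide them (§2.3), and specialize our results to both (§2.4).

### 2.1 Two Gates

Three threads share a gate, which decides who runs some initialization code. Each thread calls `enter` once. In the sequential model of a *strict* gate, the first call returns `true` and the others return `false`. A *lenient* gate tolerates one repeated initialization: the second call may return either value. Here is a candidate implementation.

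```ocaml
let enter flag =
  if Atomic.get flag then false
  else (Atomic.set flag true; true)
```

This code is a correct strict gate when calls do not overlap. It is a linearizable lenient gate when at most two calls are in progress at once. Indeed, all calls that return `true` are in progress just before the first store, and no call has returned by then.

No bounded load/store code implements either gate on all schedules. A strict gate is a test-and-set object, which is impossible already for two threads [LA87, Her91]. A lenient gate would ensure that some participant obtains `true` and that not all three do. This task, called strong symmetry breaking, is also impossible [AP16]. An agent can therefore correctly report a bug in any such implementation of either gate.

### 2.2 Following Two Calls

Suppose two calls are in progress. A tester can finish either one alone, and record how later calls would then behave. If the two records are incompatible, a valency argument [FLP85, LA87] shows that they remain incompatible after a suitable further step. After $O(t)$ steps one call has finished, and the tester has learned something new about the library.

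There are only finitely many things to learn. We show that a tester that has learned everything it needs, without meeting a failure, holds a finite object that we call a *plan*. A plan can be turned into a library that is correct whenever at most two calls are in progress. For the strict gate no such library exists, so the tester must meet a failure.

### 2.3 Hiding Behind Three Calls

With loads and stores, threads that start at the corners of a triangle can move to within distance $2^{-\Omega(t)}$ of each other. The schedule decides where they meet. Color a very fine grid on the triangle as in Sperner's lemma, and let each thread take the color of its nearest grid point. The threads obtain at most two colors unless they meet at a three-colored cell. Such a cell exists, but is hard to find.

We show that a plan can be executed correctly on *all* schedules, provided that the threads can narrow their proposals down to two. Using the grid for this purpose gives a library that fails only at three-colored cells.

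### 2.4 The Cost of Reproducing a Bug

A *test* runs the library under a chosen schedule and observes the results. Theorem 4.1 and Proposition 3.2 give the following statements about deterministic implementations making $t$ loads and stores per call.

**Corollary 2.1 (Strict Gates).** *A non-linearizable execution of any such strict gate can be found with $O(t)$ tests.*

**Corollary 2.2 (Lenient Gates).** *Finding a non-linearizable execution of such a lenient gate needs $2^{\Omega(t)}$ tests in the worst case, and is PPAD-hard given the code.*

## 3 Tasks, Libraries, and Tests

This section defines the model (§3.1) and the problem (§3.2), reduces linearizability to that model (§3.3), and recalls two standard tools (§3.4).

### 3.1 Tasks and Libraries

We write $[n]=\{1,\dots,n\}$ and treat partial maps as sets of pairs. A *task* $T$ consists of a number $n$ of threads, finite nonempty sets $X$ and $Y$, and a set of *legal* pairs $(x,y)$. Here $x:[n]\rightharpoonup X$ and $y:[n]\rightharpoonup Y$ have the same domain, and $(\emptyset,\emptyset)$ is legal. A *call* is a pair of a thread and an input. Throughout, $T$ is fixed and implicit constants may depend on it.

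A *library of length $t$* consists of an initialized array of shared cells and of code for each call. The code performs $t$ *accesses*, each an atomic load or store of one cell, and then returns a value in $Y$. Each action is a function of the call and of the values loaded so far. Shorter code is padded with idle loads.

A *schedule* is a sequence of events. An event invokes a call of an unused thread, performs the next access of a pending call, or returns from a call that has performed all its accesses. Invocations and returns do not touch memory. A schedule leads to a *configuration* $C$, consisting of the memory, the local states, the map $\mathrm{in}(C)$ of calls invoked, and the map $\mathrm{out}(C)$ of values returned.

A schedule is *$k$-concurrent* if at most $k$ calls are pending at any time. It is *complete* if none is pending at its end. To *complete* a schedule is to finish its pending calls, which preserves $k$-concurrency. A complete schedule is *failing* if its final pair $(\mathrm{in},\mathrm{out})$ is not legal.

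The task is *unsolvable* if every library, of every length, has a failing schedule. Its *level* $\kappa(T)$ is then the least $k\ge1$ such that every library has a $k$-concurrent failing schedule.

### 3.2 Certificates and Tests

When a library $L$ is given as data, we describe it by its initial memory and by one Boolean circuit per call and step. Let $e_L$ be the MizzleLang program that chooses $x$ nondeterministically, forks one thread per call to interpret $L$, waits for the results $y$, and asserts that $(x,y)$ is legal.

**Proposition 3.1.** *If $T$ is unsolvable, then for every $L$,*
$$\mathsf{thread}\ \pi_0\ \epsilon\ e_L \;\ast\; \mathsf{remaining}\,(\mathsf{witness}\ \mathsf{Stuck})\;\vdash\;\mathfrak{goal}.$$

*Proof.* By Mizzle's completeness for stuckness [MWT26], this entailment holds for every expression that has no hard-coded locations and can reach a stuck configuration. A failing schedule of $L$ drives $e_L$ to a false assertion. ∎

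Once the unsolvability of $T$ is proved in the meta-logic, Proposition 3.1 is a single lemma. Certifying a library then amounts to instantiating it.

We measure the cost of reproducing the bug in two ways. A *tester* knows $T$ and $t$, but not the library. In each test it submits a complete schedule and receives the returned values. It must output a failing schedule. The search problem $\mathrm{Replay}(T)$ asks for a failing schedule given the description of the library. For unsolvable $T$, it belongs to TFNP. Reductions between search problems are polynomial-time many-one reductions.

### 3.3 Non-Linearizability

Let $\mathcal M$ be a sequential model as in [MWT26], that is, a transition system labeled with arguments and results. Fix $n$, $X$, and $Y$, and let the argument of a call be its pair of thread and input. A complete schedule is *linearizable* if $\mathcal M$ can produce its results in some order in which each call precedes all calls invoked after its return. Treating non-linearizable schedules as failing, we define unsolvability, level, testers, and $\mathrm{Replay}$ as before. This corresponds to Mizzle's most general client, limited to $n$ numbered threads.

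**Proposition 3.2.** *There is a task $T_{\mathcal M}$ such that libraries for $\mathcal M$ and for $T_{\mathcal M}$ can be transformed into each other with $O(1)$ extra accesses. A test of the new library is simulated by one test of the old. A $k$-concurrent failing schedule of the new library yields one of the old, in polynomial time and with at most one more test.*

*Proof.* In $T_{\mathcal M}$, thread $i$ returns a result together with a set $S_i\subseteq[n]$. The outputs are legal if each $S_i$ contains only participants, and $\mathcal M$ can produce the results in an order where $i$ precedes every other participant $j\notin S_i$.

Given a library for $\mathcal M$, let each thread raise a flag, run its call, and then load all flags to obtain $S_i$. If $j\notin S_i$, the inner call of $i$ ended before that of $j$ began. So the outputs are legal whenever the inner schedule is linearizable.

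Given a library for $T_{\mathcal M}$, discard the sets $S_i$, and consider a non-linearizable schedule. If it is not failing for $T_{\mathcal M}$, some $j\in S_i$ was invoked after $i$ returned. Cut the schedule after that return and complete it. Now $j$ is not a participant, so the new schedule is failing. ∎

In particular, $\mathcal M$ and $T_{\mathcal M}$ have the same level and equivalent $\mathrm{Replay}$ problems, and Theorem 4.1 applies to $\mathcal M$.

### 3.4 Averaging and Rounding

Distances are taken in the maximum norm. The first tool is approximate agreement.

**Lemma 3.3 (Averaging).** *Suppose each thread enters with a unit vector of $\mathbb R^m$. With $O(\log(1/\varepsilon))$ accesses, each can obtain a point in the convex hull of the vectors entered so far, such that any two points obtained are within distance $\varepsilon$.*

*Proof.* In each phase, a thread stores its point in its cell of a fresh array, loads all $n$ cells, and averages the points found. Everyone sees the first point $p$ stored in that phase. So each new point is $p/n+(1-1/n)p'$, with $p'$ in the hull of the old points. The diameter therefore shrinks by a factor $1-1/n$ per phase. ∎

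The coordinates are rationals with $O(\log(1/\varepsilon))$ bits.

For a simplicial complex $K$ of dimension at most two, let $|K|$ be the set of probability vectors on its vertices whose support is a simplex. To *round* such a vector is to take a vertex of largest weight.

**Lemma 3.4 (Rounding).** *If points of $|K|$ are pairwise at distance less than $1/3$, their roundings span a simplex.*

*Proof.* Each rounding has weight at least $1/3$ at its own point, and hence positive weight at the first point. ∎

## 4 The Trichotomy

This section proves our first main result.

**Theorem 4.1 (Trichotomy).** *Let $T$ be an unsolvable task. For libraries of length $t$, the worst-case costs are as follows.*

| Level | Number of tests | $\mathrm{Replay}(T)$ |
|---|---|---|
| $\kappa(T)=1$ | $O(1)$ | polynomial time |
| $\kappa(T)=2$ | $\Theta(t)$ | polynomial time |
| $\kappa(T)\ge3$ | $2^{\Theta(t)}$ | PPAD-hard |

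*The upper bounds are deterministic. The lower bounds on tests also hold for randomized testers that succeed with probability $2/3$.*

We define plans (§4.1), show that a tester finds either a failure or a plan (§4.2), and explain how to execute a plan (§4.3). We then build libraries that hide their bugs (§4.4) and conclude (§4.5).

### 4.1 Plans

Consider a finite directed graph whose nodes $v$ carry partial maps $\mathrm{in}(v):[n]\rightharpoonup X$ and $\mathrm{out}(v):[n]\rightharpoonup Y$, with $\operatorname{dom}\mathrm{out}(v)\subseteq\operatorname{dom}\mathrm{in}(v)$. Different nodes may carry the same maps. A call $c$ *fits* $v$ if $\mathrm{in}(v)\cup\{c\}$ is a partial map. It is *settled* in $v$ if its thread belongs to $\operatorname{dom}\mathrm{out}(v)$.

Each edge $v\xrightarrow{c}w$ is labeled by a call that fits $v$ and is not settled in it. We require that $\mathrm{in}(w)=\mathrm{in}(v)\cup\{c\}$, and that $\mathrm{out}(w)$ extends $\mathrm{out}(v)$ by exactly one output, for the thread of $c$.

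**Definition 4.2.** Such a graph is a *plan* for $T$ if:

- **(P1)** Some node, the root, has $\mathrm{in}=\emptyset$. Every node has an outgoing edge for each call that fits it and is not settled in it.
- **(P2)** If $\mathrm{in}(v)$ and $\mathrm{out}(v)$ have the same domain, they form a legal pair.
- **(P3)** If $v\xrightarrow{c}w$ and $v\xrightarrow{c'}w'$ for calls of different threads, then $w$ and $w'$ are joined by an undirected path whose nodes $z$ all satisfy $\mathrm{out}(z)\supsetneq\mathrm{out}(v)$ and $\mathrm{in}(z)\subseteq\mathrm{in}(v)\cup\{c,c'\}$.

Informally, (P3) says that two competing ways of making progress can be reconciled without giving up progress and without involving any other thread.

### 4.2 Finding a Failure or a Plan

**Lemma 4.3.** *For every task there is a deterministic tester that, on any library of length $t$, uses $O(t)$ tests and polynomial time, and outputs either a 2-concurrent failing schedule or a plan.*

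*Proof.* The tester represents each configuration by a 2-concurrent schedule leading to it. A configuration is *calm* if at most one call is pending. Write $C\cdot c$ for the result of invoking $c$, unless it is already pending, and running it alone until it returns.

The *profile* $\nu(C)$ of a calm configuration consists of $\mathrm{in}(C)$, $\mathrm{out}(C)$, and the function mapping each sequence $c_1,\dots,c_m$ of calls of distinct unused threads to $\mathrm{out}(C\cdot c_1\cdots c_m)$. There are $O(1)$ possible profiles, and $\nu(C)$ is computed with $O(1)$ tests, in which the pending call is finished last. Two facts follow from the definition:

- (a) $\nu(C)$ depends only on $\mathrm{in}(C)$, $\mathrm{out}(C)$, and the memory.
- (b) If $c$ belongs to an unused thread, then $\nu(C)$ and $c$ determine $\nu(C\cdot c)$.

The tester maintains a set $\mathcal C$ of calm configurations that contains the initial one. It keeps $\mathcal C$ closed under $C\mapsto C\cdot c$, and under invoking a call when none is pending. The closure of one configuration has size $O(1)$. Let $G$ be the graph with nodes $\nu(C)$ and edges $\nu(C)\xrightarrow{c}\nu(C\cdot c)$, for $C\in\mathcal C$. It satisfies (P1). If it ever violates (P2), the tester has a failing schedule and stops.

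Let $D$ be a configuration with exactly two pending calls $c$ and $c'$. Put $\alpha(D)=\nu(D\cdot c)$ and $\beta(D)=\nu(D\cdot c')$. Write $v\sim w$ if $v$ and $w$ are nodes of $G$ joined by an undirected path whose nodes $z$ satisfy $\mathrm{out}(z)\supsetneq\mathrm{out}(D)$ and $\mathrm{in}(z)\subseteq\mathrm{in}(D)$. Say that $D$ is *split* unless $\alpha(D)\sim\beta(D)$. The tester examines every such $D$ that arises from a member of $\mathcal C$ by invocations alone.

*A split configuration lets the tester enlarge $G$.* Suppose $D$ is split and both calls have an access left, say $e$ for $c$ and $e'$ for $c'$. We claim that one of $De$, $De'$, and $Dee'$ is split. Accesses do not change the relation $\sim$, and we always have $\alpha(De)=\alpha(D)$ and $\beta(De')=\beta(D)$.

If $e$ is a load, or if $e$ and $e'$ store to the same cell, then $\beta(De)=\beta(D)$ by (a), so $De$ is split. If $e'$ is a load, then $De'$ is split by symmetry. Otherwise the accesses are stores to different cells, so $Dee'=De'e$. If none of the three configurations were split, we would have
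$$\alpha(D)=\alpha(De)\sim\beta(De)=\beta(Dee')\sim\alpha(Dee')=\alpha(De')\sim\beta(De')=\beta(D),$$
a contradiction.

The tester examines all three configurations and moves to a split one, so it does not need to see the accesses. After at most $2t$ moves it reaches a split $D$ in which one call has only its return left. Then $D\cdot c\cdot c'=D\cdot c'\cdot c$. Adding $D\cdot c$ and $D\cdot c'$ to $\mathcal C$ produces the path
$$\alpha(D)\longrightarrow\nu(D\cdot c\cdot c')\longleftarrow\beta(D).$$
Since $D$ was split, this path was not in $G$, so $G$ has grown. This can happen only $O(1)$ times, at a cost of $O(t)$ tests each.

*If no examined configuration is split, then $G$ satisfies (P3).* First take $C\in\mathcal C$ and fitting, unsettled calls $c,c'$ of different threads, such that no other call is pending in $C$. Let $D$ be $C$ with both calls invoked. Then $D\cdot c$ is $C\cdot c$ with $c'$ invoked, so it belongs to $\mathcal C$, and $G$ contains
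$$\nu(C\cdot c)\longrightarrow\nu(C\cdot c\cdot c')\longleftarrow\alpha(D).$$
Hence $\nu(C\cdot c)\sim\alpha(D)$, and similarly $\nu(C\cdot c')\sim\beta(D)$. As $D$ is not split, $\nu(C\cdot c)\sim\nu(C\cdot c')$.

Now consider edges $v\xrightarrow{c}w$ and $v\xrightarrow{c'}w'$ as in (P3). There are three cases.

- If $v$ has no pending call, apply the previous paragraph to any $C\in\mathcal C$ with profile $v$, using (b).
- If its pending call is $c$ or $c'$, take the configuration that produced that edge. Fact (b) accounts for the other edge.
- If its pending call is a third call $c''$, choose an edge $v\xrightarrow{c''}w''$. The second case joins both $w$ and $w'$ to $w''$. Since $c''\in\mathrm{in}(v)$, the combined path is as required. ∎

### 4.3 Executing a Plan

A *selector* is a routine, called at most once per thread, that returns the number of a thread that has already called it, possibly the caller. A *$d$-solution* of $T$ is code using $O(1)$ accesses and $O(1)$ selectors, with the following guarantee: the outputs of a complete run are legal whenever each selector returns at most $d$ different numbers in that run. In the code below, a thread that meets a case not described returns an arbitrary value.

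**Lemma 4.4.** *If some library has no 1-concurrent failing schedule, then $T$ has a 1-solution.*

*Proof.* Thread $i$ stores its call, and then calls selectors $1,2,\dots,n$ until one returns $i$. Having obtained $a_1,\dots,a_k=i$, it loads the calls of these threads. It returns what the given library returns to $i$ when these calls run one after another.

Suppose each selector returns a single number. Then $a_k$ called selector $k$, so it differs from $a_1,\dots,a_{k-1}$. Hence every participant is selected within $n$ steps, and the outputs are those of one sequential run of the participants. ∎

**Lemma 4.5.** *If $T$ has a plan, then it has a 2-solution.*

*Proof.* Two nodes are *close* if they are equal or joined by an edge. Each edge adds exactly one output. So a nonempty set of pairwise close nodes has at most two elements, and has a *lower* element, whose outputs are contained in those of all. For a call $c$ that fits $v$, let $v\cdot c$ be $v$ if $c$ is settled, and otherwise the target of a fixed $c$-edge from $v$.

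*Claim.* Let $v$ and $v'$ be close, with lower node $u$. Let $c$ and $c'$ be calls of different threads that fit both. There is a sequence of nodes from $v\cdot c$ to $v'\cdot c'$, with consecutive nodes close, whose members $z$ satisfy
$$\mathrm{out}(z)\supseteq\mathrm{out}(u),\qquad \mathrm{in}(z)\subseteq\mathrm{in}(v)\cup\mathrm{in}(v')\cup\{c,c'\}.$$
If neither call is settled in $u$, the first inclusion is strict.

To prove the claim, assume $u=v$. If one call is settled in $u$, take the sequence $v\cdot c,\ v,\ v',\ v'\cdot c'$. Otherwise (P3) joins $u\cdot c$ to $u\cdot c'$, which suffices when $v'=u$. When $v'\ne u$, the thread labeling the edge from $u$ to $v'$ differs from that of $c$ or from that of $c'$. So (P3) joins $v'$ to $u\cdot c$ or to $u\cdot c'$. Finally, $v'$ is close to $v'\cdot c'$. This proves the claim.

Fix one such sequence for each $(v,c,v',c')$. By repeating nodes, give all of them the form $z_{-1},z_0,\dots,z_{\ell+1}$, for one constant $\ell$, with the first three nodes equal and the last three nodes equal.

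*The code.* Thread $i$, with call $c_i$, holds a node $v_i$, initially the root. It performs at most $2n$ rounds, each with fresh cells and a fresh selector.

1. Store $(v_i,c_i)$ and call the selector. Run averaging with $\varepsilon=1/\ell$ from the unit vector of the number returned, obtaining a point $p_i\in\mathbb R^n$.
2. If $p_i$ has support $\{a,b\}$ with $a<b$, load the pairs stored by $a$ and $b$ and take their sequence. The thread's *window* is $(z_{j-1},z_j,z_{j+1})$, where $j=\lfloor\ell\,p_i(b)\rfloor$. If $p_i$ has support $\{a\}$, load the pair of $a$, and let the window be three copies of $v_a\cdot c_a$.
3. Set $v_i$ to the middle node of the window. If $c_i$ is settled in all three nodes, return $\mathrm{out}(v_i)(i)$.

*The invariant.* Consider a complete run with inputs $x\neq\emptyset$ in which each selector returns at most two numbers. Let $P$ be the set of threads that enter a given round. We show by induction that their nodes are pairwise close, satisfy $\mathrm{in}\subseteq x$, and record every output returned in an earlier round. This holds in the first round.

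Let $u$ be the lower of these nodes. If the selector returns only one number, all windows are constant and equal. If it returns two numbers $a<b$, all windows come from one sequence, with supports $\{a\}$ and $\{b\}$ corresponding to $j=0$ and $j=\ell$. By Lemma 3.3, the indices $j$ differ by at most one. In both cases the new nodes are pairwise close, and every window contains all of them.

All window nodes satisfy $\mathrm{in}\subseteq x$ and $\mathrm{out}\supseteq\mathrm{out}(u)$. A thread that returns in this round is settled in every new node, and by closeness its output is the same in each. So the invariant holds for all new nodes.

*Progress.* If the call of some thread in $P$ is settled in $u$, that thread returns in this round. Otherwise, every new node has strictly more outputs than $u$. With two selected numbers, this follows from the claim, whose lower node is either $u$ or has more outputs than $u$. With one selected number $a$, it holds because $c_a$ is settled in $v_a\cdot c_a$.

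Thus $|\mathrm{out}(u)|-|P|$ increases from each round to the next. It lies between $-n$ and $n-1$ while $P$ is nonempty, so every thread returns within $2n$ rounds.

Let $y$ be the final outputs, and let $w$ be a new node of the last round. Then $\mathrm{out}(w)\supseteq y$ and $\mathrm{in}(w)\subseteq x$, while $x$ and $y$ have the same domain. Hence $(\mathrm{in}(w),\mathrm{out}(w))=(x,y)$, which is legal by (P2). ∎

**Corollary 4.6.** *$T$ has a plan if and only if some library has no 2-concurrent failing schedule.*

*Proof.* On such a library, the tester of Lemma 4.3 must output a plan. Conversely, apply Lemma 4.5 with the following selector. A thread loads a shared cell and returns the number found there. If the cell is empty, it stores and returns its own number. All threads that find the cell empty are pending just before the first store. In a 2-concurrent schedule there are at most two of them. ∎

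### 4.4 Hiding a Bug

For $d\in\{1,2\}$, let $S^d_N$ be the regular subdivision of the standard $d$-simplex with $N$ segments per side. A *Sperner coloring* $\chi$ assigns to each grid vertex a corner of the smallest face containing it. A cell is *rainbow* if it has all $d+1$ colors.

**Lemma 4.7.** *Suppose $T$ has a $d$-solution. For each Sperner coloring $\chi$ of $S^d_N$ there is a library $L_\chi$ of length $O(\log N)$ with the following properties. Its code runs in time polynomial in $\log N$, using $\chi$ as an oracle. Each run queries $\chi$ only $O(1)$ times. Each failing schedule queries all vertices of a rainbow cell.*

*Proof.* In the following *elimination* routine, each thread enters with a corner. It runs averaging with $\varepsilon=1/(4N)$, rounds its point in $S^d_N$, and returns the color of the resulting vertex.

That vertex lies in the face spanned by the corners entered so far, so the returned corner is one of them. The barycentric weight of a grid vertex $g$ at a point $p$ is $\max(0,1-N\|p-g\|)$. By Lemma 3.4, the queried vertices lie in one cell. If all $d+1$ corners are returned, that cell is rainbow.

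To implement a selector, each thread starts with its own number and goes through the $(d+1)$-subsets $B\subseteq[n]$ in a fixed order. If its current number belongs to $B$, it replaces that number using a copy of elimination reserved for $B$, with corners named by $B$. The set of numbers held after a stage is contained in the set held before it. So if the selector returns every element of some $B$, the copy for $B$ also did. We obtain $L_\chi$ by using these selectors in the $d$-solution. ∎

### 4.5 Proof of the Trichotomy

We use two published facts about finding a rainbow cell in $S^2_N$. Any bounded-error randomized algorithm needs $N^{\Omega(1)}$ queries to $\chi$ [FISV09]. When $N$ is given in binary and $\chi$ by a circuit, the problem is PPAD-complete [CD09].

*Proof of Theorem 4.1.* For the upper bounds, consider each level in turn.

- If $\kappa(T)=1$, test the $O(1)$ sequential schedules.
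- If $\kappa(T)=2$, there is no plan by Corollary 4.6, so the tester of Lemma 4.3 finds a failing schedule.
- At any level, it suffices to test all $2^{O(t)}$ schedules.

A test can be simulated from the code in polynomial time, so the first two cases give polynomial-time algorithms.

For the lower bounds, Lemma 4.4 gives a 1-solution if $\kappa(T)=2$. Corollary 4.6 and Lemma 4.5 give a 2-solution if $\kappa(T)\ge3$. Choose $N=2^{\Theta(t)}$ so that $L_\chi$ has length at most $t$. By Lemma 4.7, a tester making $q$ tests finds a rainbow cell with $O(q+1)$ queries.

For $d=1$, consider the $N$ colorings that change color exactly once. Their rainbow cells are all different, and each query returns one bit. Success with probability $2/3$ therefore needs $\Omega(\log N)=\Omega(t)$ queries.

For $d=2$, we get $q\ge N^{\Omega(1)}=2^{\Omega(t)}$. When $\chi$ is a circuit, $L_\chi$ can be constructed in polynomial time, which proves PPAD-hardness. ∎

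## 5 The Range of the Hard Case

We now show that the hard case begins exactly at PPAD (§5.1), and that it reaches every problem in TFNP (§5.2), also for non-linearizability (§5.3).

All three results use loop agreement [GK99, HR97]. Let $K$ be a finite simplicial complex containing a 3-cycle $o_1o_2o_3$. In the task $T_K$, three threads with trivial inputs return vertices of $K$. The outputs must span a simplex. If fewer than three threads participate, each output must also be $o_i$ for some participant $i$.

By the asynchronous computability theorem [HS99], a correct library yields a simplicial map from a subdivided triangle to $K$ that sends corner $i$ to $o_i$ and side $ij$ into the edge $o_io_j$. Hence $T_K$ is unsolvable if the cycle is not contractible in $K$.

### 5.1 Set Agreement

When $K$ is the bare 3-cycle, $T_K$ is *set agreement*: each thread names a participant, and at most two are named.

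**Theorem 5.1.** *For three-thread set agreement, $\mathrm{Replay}$ is PPAD-complete.*

*Proof.* The selector of Corollary 4.6 solves the task on 2-concurrent schedules. So the level is 3, and hardness follows from Theorem 4.1.

For membership, we use rounds of immediate snapshot. In each round, a thread submits a value and sees a set of submitted values that includes its own, and these sets are nested. The $r$-round runs of three threads are the triangles of the $r$-fold chromatic subdivision $\mathrm{Ch}^r$ of a triangle. Its vertices are the final views, and the runs of fewer threads subdivide the corresponding faces [BG97, HS99]. We recall two standard simulations, to check that a schedule can be recovered efficiently.

First, simulate the library using atomic snapshots of per-thread logs. For each access, a thread takes a snapshot and then appends an entry. A store records its cell, its value, and a stamp larger than all those seen, with ties broken by thread number. A load takes the value with the largest stamp for its cell, or the initial value if there is none. To recover a schedule, place each load at its snapshot. Place each store at the first append, for its cell, of a stamp at least as large as its own, ordering simultaneous stores by stamp.

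Second, simulate snapshots by rounds [GR10]. Each thread keeps the longest version it has seen of every log, starting with one dummy entry in its own. In round $j$ it submits these logs and merges what it sees. If it is unfinished and their total length is exactly $j$, it uses them as its next snapshot and appends an entry.

By induction, an unfinished thread enters round $j$ with total length at least $j$. Since views are nested, a snapshot taken in round $j$ is contained in the merged logs of every unfinished thread. So snapshots of the same round are equal, and later snapshots contain earlier ones. Placing each append just before the first snapshot containing it, or at the end if there is none, gives an atomic run. All threads finish within $r=3t+3$ rounds.

Color each vertex of $\mathrm{Ch}^r$ by its output. Realize $\mathrm{Ch}^r$ by iterating one rational subdivision. A point can then be located in polynomial time, and barycentric weights are $2^{O(r)}$-Lipschitz. For a large enough $N=2^{O(r)}$, give each vertex of $S^2_N$ the color of its rounding in $\mathrm{Ch}^r$.

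If such a color violates the Sperner condition, it reveals a run in which a thread names a non-participant. Replace it by a permitted color. A rainbow cell then either contains a recolored vertex or, by Lemma 3.4, yields a run with three different outputs. Both give a failing schedule. ∎

### 5.2 Every Total Search Problem

**Theorem 5.2 (Universality).** *For every problem $R$ in TFNP, there is an unsolvable three-thread task $T$ such that $R$ reduces to $\mathrm{Replay}(T)$.*

Consequently, $\mathrm{Replay}(T)$ is solvable in polynomial time for every unsolvable task $T$ if and only if every TFNP problem is.

We build a complex whose cycle would be contractible if some instance of $R$ had no solution. For a given instance, the library follows the contraction that would then exist. This contraction is exponentially large, but each part of it is easy to compute, and it is torn only at solutions.

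**Encoding the search.** A *rule* consists of vectors $a,b\in\mathbb N^2$ and diagonal matrices $A,B$ with positive integer diagonal entries. It *links* $a+Az$ with $b+Bz$ for every $z\in\mathbb Z^2$. Links are undirected.

**Lemma 5.3.** *There are finitely many rules, a point $p_0$, and a set $Z\subseteq\mathbb Z^2$ such that:*

1. *$Z$ is closed under links, contains $0$, and does not contain $p_0$.*
2. *Each instance $I$ has a sequence $p_0,p_1,\dots,p_N=0$ in $\mathbb N^2$, with $N$ and all coordinates at most $2^{\mathrm{poly}(|I|)}$. Both $N$ and $p_j$ are computable in polynomial time from $I$ and $j$.*
3. *Call $j$ a break if $p_j$ and $p_{j+1}$ are neither equal nor linked. From a break, a solution of $I$ is computable in polynomial time.*

*Proof.* We may assume that the candidate solutions of $I$ are the bit strings of some length $m=\mathrm{poly}(|I|)$.

Consider a deterministic machine with states $0,\dots,Q-1$ and two stacks of base-$h$ digits, each with infinitely many zeros at the bottom. Read the stacks as numbers $u_1,u_2$, with the least significant digit on top. Encode a machine configuration with state $q$ by the point $(q+Qu_1,u_2)$.

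An instruction for state $q$ and top digits $d_1,d_2$ moves to a state $q'$, and replaces these digits by strings of lengths $l_1,l_2\ge0$ and values $d_1',d_2'$. It is the rule linking
$$(q+Qd_1+Qhz_1,\ d_2+hz_2)\quad\text{with}\quad(q'+Qd_1'+Qh^{l_1}z_1,\ d_2'+h^{l_2}z_2).$$
Each end lies in $\mathbb N^2$ exactly when $z$ does. State $0$ has no instructions. Let $Z$ be the set of machine configurations from which the point $0$ is reached. By determinism, $Z$ is closed under these links in both directions.

We program the machine as follows. Started in state 1 on arbitrary stacks, it takes as its instance $I$ the longest string of digits 1 and 2 on top of the second stack. It places markers so as to ignore all other contents, and tries the candidates in order. If one is a solution, it stops in a nonzero state. If none is, it erases the instance, its work, and the markers, and enters state 0. Since $R$ is total, $Z$ contains no configuration in state 1.

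Add one more rule, linking $(1+Qz_1,z_2)$ with $(1+Qz_1,z_2+1)$. It touches no point of $Z$. This proves item 1, with $p_0=(1,0)$.

Let $\langle I\rangle$ be the number whose digits are $I$. Write the program so that the configuration $E_y$ at the start of iteration $y$, for $0\le y\le2^m$, holds only $I$, $y$, and the markers. Iteration $2^m$ is the final erasure. Each $E_y$ can be written down directly, whether or not the machine reaches it.

The sequence begins $(1,0),(1,1),\dots,(1,\langle I\rangle)$ and follows the machine to $E_0$. It continues with $2^m+1$ blocks of equal polynomial length. Block $y$ follows the machine from $E_y$ until it reaches $E_{y+1}$ or stops, and then repeats its last point. The final block ends at $0$. This gives item 2. A break can occur only at the end of a block $y<2^m$ in which the machine stopped, and then candidate $y$ is a solution. ∎

**Building the task.** We adapt the group of Aanderaa and Cohen [AC80]. Let $\Gamma$ have generators $g_1,g_2,s,k$ and one generator $r$ per rule. Write
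$$g^p=g_1^{p(1)}g_2^{p(2)},\qquad s(p)=g^p\,s\,(g^p)^{-1},\qquad \lambda(p)=k\,s(p)\,k^{-1}s(p)^{-1}.$$
The relations are $g_1g_2=g_2g_1$ and $ks=sk$, together with, for each rule,
$$r^{-1}s(a)\,r=s(b),\qquad r^{-1}g_i^{A_{ii}}\,r=g_i^{B_{ii}}\quad(i=1,2),\qquad kr=rk.$$

We use Britton's lemma [LS77] in the following form. Consider an HNN extension in which each stable letter $r$ conjugates a subgroup $H$ of the base group to a subgroup $H'$. If a word contains a stable letter and represents an element of the base group, then it has a subword $r^{-1}fr$ with $f\in H$, or $rfr^{-1}$ with $f\in H'$.

**Lemma 5.4.** *$\lambda(p_0)\ne1$ in $\Gamma$.*

*Proof.* In $\Gamma_0=\mathbb Z^2*\langle s\rangle$, the elements $s(p)$ form a free basis of the kernel of the projection onto $\mathbb Z^2$. Let $F$ be generated by those with $p\in Z$.

For a rule, let $H$ be generated by $s(a)$ and the $g_i^{A_{ii}}$, and let $H'$ be generated by $s(b)$ and the $g_i^{B_{ii}}$. Each is a free product $\mathbb Z*\mathbb Z^2$ on these generators. So the relations for $r$ describe an isomorphism $H\to H'$, which sends $s(a+Az)$ to $s(b+Bz)$.

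The subgroup $H$ meets the kernel in the free group on the elements $s(a+Az)$. Hence $H\cap F$ is generated by those with $a+Az\in Z$, and similarly for $H'$. Since $Z$ is closed under links, the isomorphism maps $H\cap F$ onto $H'\cap F$.

Let $\Gamma_1$ be the HNN extension of $\Gamma_0$ by all the letters $r$, and let $F_1$ be generated by $F$ and these letters. Then $F_1\cap\Gamma_0=F$. Indeed, in a word over $F$ and the letters $r^{\pm1}$, each subword given by Britton's lemma can be replaced by an element of $F$, until no stable letter remains.

Finally, $\Gamma$ is the HNN extension of $\Gamma_1$ in which $k$ centralizes the subgroup generated by $s$ and the letters $r$. This subgroup lies in $F_1$, because $0\in Z$. If $\lambda(p_0)=1$, Britton's lemma gives $s(p_0)\in F_1\cap\Gamma_0=F$. Then $p_0\in Z$, a contradiction. ∎

Take the presentation complex of $\Gamma$ and attach an annulus along the loop $\lambda(p_0)$. Let $K$ be a triangulation in which the free boundary of the annulus is a 3-cycle $o_1o_2o_3$. By Lemma 5.4 this cycle is not contractible, so $T_K$ is unsolvable. The complex depends only on $R$.

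**Computing the contraction.** A family of maps from the unit square to $|K|$, indexed by strings $\xi$, is *tame* if the maps are $2^{\mathrm{poly}(|\xi|)}$-Lipschitz and can be evaluated exactly at rational points in polynomial time. We read a word as the loop that traverses its letters at equal speed. Homotopies of loops need not fix the base point.

**Lemma 5.5.** *There is a tame family of homotopies from $\lambda(p)$ to $\lambda(p')$, indexed by the linked or equal pairs $p,p'\in\mathbb N^2$, written in binary.*

*Proof.* Every word below is a product of boundedly many powers of fixed words, with exponents in binary. Its length and each of its letters are thus computable in polynomial time. We use two observations.

First, replacing a fixed subword, at a given position, by a fixed word equal to it in $\Gamma$ is tame. One interpolates linearly between parametrizations to give the subword a designated interval, applies a fixed rational piecewise linear homotopy there, and interpolates back to equal speed. Rotating a word by one letter is also tame.

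Second, the concatenation of $J\le2^{\mathrm{poly}(|\xi|)}$ consecutive homotopies from a tame family indexed by $(\xi,j)$ is tame, when $J$ is computable in polynomial time. Evaluation needs only the one relevant index $j$, and the Lipschitz constant grows by a factor of at most $J$.

Now start from $\lambda(a+Az)$ and proceed in four stages.

1. Commute letters to rewrite both occurrences of $s(a+Az)$ as $g^{Az}s(a)(g^{Az})^{-1}$.
2. Insert $rr^{-1}$ at the front, and rotate $r$ to the end.
3. Move $r^{-1}$ to the right, past each $k^{\pm1}$, $g_i^{\pm A_{ii}}$, and $s(a)^{\pm1}$, and cancel it against $r$.
4. Commute letters back to obtain $\lambda(b+Bz)$.

Each stage iterates the steps of the first observation, with at most two nested counters and explicit intermediate words. So the whole homotopy is tame. Reversing it handles the other direction, and equal points use the constant homotopy. ∎

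*Proof of Theorem 5.2.* Fix an instance $I$ and its sequence from Lemma 5.3. Write each point of the standard triangle as $\bar e+\mu(q-\bar e)$, where $\bar e$ is the center, $q$ is on the boundary, and $0\le\mu\le1$. Cut the triangle into $N+3$ closed rings of equal width in $\mu$. Define a map $f_I$ into $|K|$ ring by ring, from the outside in:

- The first ring covers the attached annulus, and maps the boundary linearly onto $o_1o_2o_3$.
- The next $N$ rings carry the homotopies from $\lambda(p_j)$ to $\lambda(p_{j+1})$. If $j$ is a break, the interior of its ring is instead sent to the base point.
- The next ring contracts $\lambda(0)=ksk^{-1}s^{-1}$ to the base point.
- The central piece is sent to the base point.

The coordinate $\mu$ is 3-Lipschitz, and outside the central piece $q$ is $O(N)$-Lipschitz. By Lemma 5.5, $f_I$ can be evaluated in polynomial time. For some $\Lambda=2^{\mathrm{poly}(|I|)}$, it is $\Lambda$-Lipschitz along every segment that avoids the rings of breaks.

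Choose $\varepsilon=2^{-\mathrm{poly}(|I|)}$ with $\Lambda\varepsilon<1/3$ and $3\varepsilon<1/(N+3)$. In the library $L_I$, thread $i$ runs averaging from corner $i$, applies $f_I$ to its point, and returns the rounding. This library can be constructed in polynomial time.

If fewer than three threads participate, their points lie in the face spanned by their corners, so the outputs are legal. If all three participate and the segments between their points avoid the rings of breaks, the outputs span a simplex by Lemma 3.4.

In a failing schedule, the point of thread 1 therefore lies in or next to the ring of a break. We compute this point by simulating the schedule, examine the adjacent rings, and obtain a solution of $I$ from Lemma 5.3. ∎

### 5.3 Non-Linearizability

**Corollary 5.6.** *For every problem $R$ in TFNP, there is a finite sequential model, unsolvable for six threads, to whose $\mathrm{Replay}$ problem $R$ reduces.*

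*Proof.* Take $K$ from Theorem 5.2. A state of the model is either a pair of sets $(P,O)$, initially empty, or a state $\bot$ that permits everything from then on.

The call of thread $i\le3$ adds $i$ to $P$ and may return anything. If $i\notin P$, the call of thread $3+i$ may return anything and moves to $\bot$. Otherwise it returns a vertex and adds it to $O$. The new set $O$ must be a simplex, and must lie in $\{o_j:j\in P\}$ unless $|P|=3$.

A linearizable library would solve $T_K$, by letting thread $i$ perform call $i$ and then call $3+i$. So the model is unsolvable.

For the reduction, let threads 1 to 3 do nothing, and let threads 4 to 6 run $L_I$. Consider a non-linearizable schedule. Let $\tau$ be the first invocation of some thread $3+i$ at which thread $i$ has not returned, or the end of the schedule if there is none. List the calls that return before $\tau$ in order of return, then the call invoked at $\tau$, and then the rest in order of return.

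This order respects real time, and the call invoked at $\tau$ leads to $\bot$. So the model rejects a call that returned before $\tau$. At the first such return, every invoked thread $3+j$ has $j\in P$. Cutting the schedule there and completing it thus gives a failing schedule of $L_I$. ∎

## 6 Related Work

**Certificates and tests.** Incorrectness logic [OHe20] and its concurrent descendants [RBDO22, MWT26] establish that a reported behavior is reachable. Mizzle's completeness theorem is what lets us treat an impossibility theorem as a certificate. Systematic and randomized schedulers [MQ07, BKMN10] give guarantees in terms of a parameter of the bug, such as its depth or its number of preemptions. The guarantee of Theorem 4.1 depends only on the specification and on the length of the calls.

**Computing bad executions.** The closest work is that of Aspnes, Dolev, and Hendin [ADH25]. They find a schedule violating consensus efficiently by comparing solo runs, and obtain a matching bound by hiding a threshold. Consensus has level 2, and our bounds at that level build on both of their ideas. The case analysis on two accesses goes back to Loui and Abu-Amara [LA87]. What we add at this level is a tester that needs no task-specific valency argument, together with a proof that it succeeds on every task of level at most 2.

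**Limits of valency arguments.** Alistarh et al. [AAEGZ19] introduce extension-based proofs. Shi and Liu [SL23] characterize the colorless tasks that have none, and Attiya et al. [AFPR23] show that FLP-style proofs are complete for one-dimensional colorless tasks. These papers restrict the form of the argument. We bound the resources of an arbitrary tester or algorithm, and allow general tasks. We do not claim that the two boundaries coincide.

**Task solvability.** Connectivity conditions like (P3) appear in work from Biran, Moran, and Zaks [BMZ90] to the characterization of three-process tasks in [AFPR25]. The equivalence of $k$-concurrency with $k$-set consensus is due to Gafni and Guerraoui, with a proof in [GHKR16]. Our plans give another route to the case $k=2$, in a form that a tester can extract from a *faulty* library. The rounds of Lemma 4.5 follow the pattern of the convergence algorithm of [BG97], and Lemma 4.4 is a small instance of Herlihy's universal construction [Her91]. The translations between tasks and objects adapt constructions from [CRR18, CR23].

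**Total search problems.** PPAD is due to Papadimitriou [Pap94]. Loop agreement was used in [GK99, HR97] to prove that task solvability is undecidable, by way of the word problem for groups. Theorem 5.2 is a quantitative counterpart, whose additional ingredient is a locally computable contraction torn only at solutions. Larrauri [Lar25] proves hardness for all of TFNP, in the same sense, for families of rounding problems in promise constraint satisfaction.

## 7 Discussion and Future Work

For bounded load/store libraries, a certificate that rests on an unsolvable specification can always be turned into a schedule with linearly many tests when two overlapping calls force the failure. Otherwise, some libraries have certified bugs that need exponentially many tests, and reading their code leaves a PPAD-hard problem.

**Stronger primitives.** With compare-and-set, every task that can be solved sequentially is solvable, so the hard case disappears. Exchange and fetch-and-add leave further tasks unsolvable. Our proof of Lemma 4.3 does not apply to them, and we do not know whether a trichotomy holds.

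**Exact complexity.** Theorem 5.1 determines the complexity of one hard specification, and Theorem 5.2 shows that others are at least as hard as any given TFNP problem. It remains open which problems are *equivalent* to some $\mathrm{Replay}(T)$, and where tasks such as renaming belong.
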